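# Robust Learning of Independent Component Models in Total Variation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Can an unknown affine image of a product distribution be learned in polynomial time, with dimension-free total variation error, when an $\epsilon$ fraction of the sample is adversarial? Such guarantees were known for the Gaussian and for the cube. We show that, under the learning with errors assumption, the answer for general sources is negative. Even error $1-10\epsilon$ is out of reach for a known product distribution that differs from the cube in one coordinate. We then prove that the answer is positive, with nearly optimal error $O(\epsilon\log^4(1/\epsilon))$, when the sources are regular across scales and satisfy standard tail and cumulant conditions. The source densities may be unknown and distinct. The regularity condition covers all log-concave densities, smooth multimodal densities, and densities with jumps.

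*Key words and phrases:* Computational lower bound; Density ratio; Independent component analysis; Robust learning; Total variation distance.

## 1. Introduction

Many measurements are linear mixtures of independent signals. Microphones record several speakers at once, and scalp electrodes record several sources of brain activity. Independent component analysis (ICA) models such data as an affine image of a product distribution (Comon, 1994). With clean data, the affine map can be learned in polynomial time (Frieze, Jerrum and Kannan, 1996; Goyal, Vempala and Xiao, 2014). Real recordings also contain artifacts, so one would like to learn the distribution when a small fraction of the sample is arbitrary.

Robust moment methods recover each column of the mixing matrix approximately (Lai, Rao and Vempala, 2016; Kothari and Steurer, 2017). These errors accumulate over the columns, and in high dimension the fitted law can be almost singular to the true one. Jia, Kothari and Vempala (2023) pointed this out and obtained total variation error $O(\epsilon)$ for uniform sources. Their algorithm relies on the facets of the cube. It leaves open which other sources admit a dimension-free guarantee, and whether the error can be nearly linear in $\epsilon$.

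This paper gives a negative and a positive answer. Under a standard lattice assumption, no such guarantee holds for all product distributions. The obstruction is fine structure in a source that cannot be seen at coarser scales. For sources that are regular across scales, we attain error $O(\epsilon\log^4(1/\epsilon))$ without knowing their densities. The estimator first finds coordinates in which the data are nearly independent. The ratio of the true density to a fitted product density is then, up to error $O(\epsilon)$, a sum of functions of two coordinates. A convex program estimates this ratio in $L^1$.

Section 2 describes the model and Section 3 constructs the estimator. Section 4 reviews earlier results and states the assumptions and the main theorem. Section 5 checks the assumptions on three families of sources, and Section 6 concludes. The proof of the theorem is in the Appendix.

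## 2. Independent component models under corruption

Let $X=AS+\mu\in\mathbb R^d$, where $d\ge2$ and $A$ is invertible. The sources $S_i$ are independent, with mean zero, variance one and densities $p_i$. Write $p_X$ for the density of $X$.

An *$\epsilon$-corrupted sample* is an i.i.d. sample in which an adversary, who sees all the points, has replaced at most an $\epsilon$ fraction. A *hypothesis* is a function $\hat p\ge0$ with $\int\hat p\le2$ that can be evaluated in polynomial time.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, subadditive over products, nonincreasing under maps, and at most $\|P-Q\|_1$. Write $|\cdot|$ for the Euclidean norm and $\|f\|_P$ for the norm in $L^2(P)$. The Cauchy–Schwarz and triangle inequalities give

$$\int|f|\,|dP-dQ|\le H(P,Q)\,(\|f\|_P+\|f\|_Q),\tag{1}$$

$$\|f\|_P\le\|f\|_Q+H,\qquad |E_Pf-E_Qf|\le2H\|f\|_Q+H^2\qquad\text{if }|f|\le1.\tag{2}$$

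The *shift modulus* of a density $p$ on $\mathbb R$ is

$$\psi_p(t)=\sup_{|s|\le t}H^2\big(p,p(\cdot-s)\big),$$

and we put $\psi_i=\psi_{p_i}$. The function $\sqrt{\psi}$ is continuous, nondecreasing and subadditive. Hence

$$\psi(s+t)\le2\psi(s)+2\psi(t),\qquad\psi(ut)\le(1+u)^2\psi(t),\qquad E\psi(|N|)\le4\psi(\|N\|_2)\tag{3}$$

for any random variable $N$. If $p$ has variance at most 4, applying (1) to a linear function gives $\psi_p(t)\ge c\min(t,1)^2$.

The letters $c,C$ denote positive constants that depend only on the parameters $L,m,\gamma$ of Section 4. For upper bounds we count arithmetic operations. As is customary, we treat eigenvectors, one-dimensional integrals of explicit functions, and convex programs with separation oracles as computed exactly.

## 3. Robust density ratio estimator

Arrange $2n$ observations into pairs $(x_a,x_a')$ and attach independent vectors $\Gamma_a\sim N(0,I_d)$. Let $P_n$ be the empirical law of these triples. Let $\mathcal W_\eta$ be the set of probability vectors $w\in\mathbb R^n$ with $w_a\le(1+6\eta)/n$, and write $E_w$ for the weighted average.

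Given feature vectors $\Phi_1,\dots,\Phi_n$, call $(w,\Sigma)$ *$\eta$-feasible* if $w\in\mathcal W_\eta$ and there are numbers $w_{ab}$ with

$$0\le w_{ab}\le\frac{2w_a}n,\qquad\sum_bw_{ab}=w_a,\qquad\sum_{a,b}w_{ab}(\Phi_a-\Phi_b)(\Phi_a-\Phi_b)^\top\preceq12\Sigma.$$

These constraints are jointly convex. We identify matrices with quadratic forms.

Put $\sigma_{\min}=(\epsilon/d)^{1/\gamma}$ and $\zeta=1/\lceil\sigma_{\min}^{-10}\rceil$. Divide $[-1/\zeta,1/\zeta]$ into bins of length $\zeta$, and let $[y]$ be the bin midpoint nearest to $y\in\mathbb R$. A *step function* is a function of $[y]$. A *histogram* is a density on this interval that is constant on bins. Finally, let $\varphi(x)=1/(\pi\cosh x)$ and $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$.

### 3.1 A regression routine

The input consists of responses $Y=(Y_i)_{i\in I}$ and covariates $Z$, which are affine functions of $x$ and of $(x,\Gamma)$, respectively. Let $Y'$ be $Y$ evaluated at $x'$. For step functions $v_i=(v_{i0},v_{i1})$, with $v_{i0}$ scalar and $v_{i1}$ vector valued, define the features $\Phi$ by

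$$\langle v,\Phi\rangle=F_v=\sum_{i\in I}\big\{v_{i0}(Y_i)+\langle v_{i1}(Y_i)-v_{i1}(Y_i'),Z\rangle\big\}.$$

For densities $q=(q_i)$, put $\|v\|_q^2=\sum_i\int|v_i|^2q_i$. Find weights $w$ and histograms $q_i$ such that

$$(w,K\|\cdot\|_q^2)\text{ is }\eta\text{-feasible},\qquad\sum_i\int\frac{(w^{(i)}-q_i)^2}{q_i}\le C_1K\eta,\qquad\int e^{|y|/C_1}q_i\le C_1.\tag{4}$$

Here $w^{(i)}$ is the weighted histogram of $[Y_i]$. Use the smallest $\eta\in\{3\epsilon2^j:j\ge0\}$ below 1 for which (4) has a solution. If there is none, return zero coefficients.

For each $i$ and each scale $\sigma=2^{-j}\sigma_0\ge\sigma_{\min}$, $j\ge0$, compute

$$\tilde q=q_i*\varphi_\sigma,\qquad s=-\sigma\tilde q'/\tilde q,\qquad J=\int s^2\tilde q,\qquad g=s*\varphi_\sigma,$$

$$\hat b_i(\sigma)=\frac\sigma J\,E_w\big[\{g([Y_i])-g([Y_i'])\}Z\big].$$

Let $\hat\sigma$ be the smallest scale such that $|\hat b_i(\sigma)|\le\alpha\sigma$ at every scale $\sigma\ge\hat\sigma$. Return $\hat b_i=\hat b_i(\hat\sigma)$, or zero if no such scale exists. The constants $K,\alpha,\sigma_0,C_1$ are fixed in Appendix A.5.

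### 3.2 A density ratio correction

Let $Q=\prod_iq_i$ be a product of histograms, and let $z_j$ be $[y_j]$ standardized under $q_j$. Let $\mathcal V$ be the span of the functions $f(y_i)$ and $f(y_i)z_j$, where $j\ne i$ and $f$ is a step function.

Let $\mathcal K$ consist of the functions

$$F=\sum_if_{i0}(y_i)+\sum_{i\ne j}f_{ij}(y_i)z_j+\sum_{i\ne j}B_{ij}z_iz_j$$

with values in any Euclidean space, subject to the following constraints. Each $f_i=(f_{i0},(f_{ij})_{j\neq i})$ is a step function with mean zero under $q_i$, and

$$\sup_{i,y}|f_i(y)|\le1,\qquad\sum_iE_Q|f_i|^2\le1,\qquad\sum_{i\ne j}|B_{ij}|^2\le1.$$

With $t=C\log^2(1/\epsilon)$, find $w\in\mathcal W_{C\epsilon}$ and $\ell\in\mathcal V$ such that $E_Q\ell=0$, $\|\ell\|_Q\le1$, and

$$E_w|F|^2\le E_Q(1+\ell)|F|^2+C_2\epsilon t^2\quad\text{for all }F\in\mathcal K,\tag{5}$$

$$|E_wF-E_Q\ell F|\le C_3\epsilon t^2\quad\text{for all scalar }F\in\mathcal K.\tag{6}$$

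Both $|F|^2$ and the constraints defining $\mathcal K$ are linear in the Gram matrix of the coefficient vectors of $F$. Thus a semidefinite program separates (5). Maximizing a linear function over a convex set separates (6). Return $Q\cdot\min\{2,(1+\ell)_+\}$.

### 3.3 The full procedure

- **Step 1.** From robust cumulant estimates, compute an affine function $V$ of $x$ that approximately unmixes the sources (Appendix A.4).
- **Step 2.** Start with $\omega_i$ equal to the $i$th coordinate vector and put $Y_i=\langle\omega_i,V\rangle$. For each block $I$ in a pairwise independent family, regress $Y_I$ on $Z=V_{I^c}+\Gamma_{I^c}$. Replace $\omega_i$ by a median of the candidates $\omega_i-\hat b_i$. Repeat $O(\log(d/\epsilon))$ times (Appendix A.6).
- **Step 3.** Solve (4) with all $d$ responses and no covariates, obtaining $Q=\prod_iq_i$.
- **Step 4.** Apply the correction to the observed values of $Y$, and transform the result back to the original coordinates.

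## 4. Hardness and near optimality

No estimator can guarantee total variation error $o(\epsilon)$, because the adversary can make two laws at distance $c\epsilon$ indistinguishable. The question is how close a polynomial-time algorithm can come.

For Gaussian sources, Diakonikolas et al. (2016) obtained error $\epsilon\,\mathrm{polylog}(1/\epsilon)$. A factor $\sqrt{\log(1/\epsilon)}$ is unavoidable there for efficient statistical query algorithms (Diakonikolas, Kane and Stewart, 2017). For uniform sources, Jia, Kothari and Vempala (2023) obtained $O(\epsilon)$. For general sources, Kothari and Steurer (2017) obtained error $\epsilon^{\Omega(1)}$ in each column, which gives no dimension-free bound in total variation. To our knowledge, no nearly linear total variation bound was available even for unknown log-concave sources, and no hardness result excluded such a bound for all sources.

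Fix $L\ge1$, an integer $m\ge3$, and $\gamma\in(0,1]$.

**Assumption 1** (Tails). $E\exp(|S_i|/L)\le2$ for every $i$.

**Assumption 2** (Cumulant gap). Each $S_i$ is either Gaussian or has cumulants $\kappa_{ri}$ with $\sum_{r=3}^m\kappa_{ri}^2\ge1/L$.

**Assumption 3** (Regularity across scales). For every $i$ and all $u,t\in(0,1]$:

(a) $\psi_i(ut)\le Lu^\gamma\psi_i(t)$;

(b) $\|p_i(\cdot+t)-2p_i+p_i(\cdot-t)\|_1\le L\psi_i(t)$.

Assumption 2 is the usual identifiability condition of algorithmic ICA, extended to allow any number of Gaussian sources. Every fixed law with exponential tails satisfies it for some $m$ and $L$, since such a law is determined by its moments. Assumption 3(a) says that a much smaller shift is noticeably harder to detect. Assumption 3(b) permits a first-order expansion in $L^1$.

The lower bound uses the *learning with errors (LWE) assumption*. Fix any $a\ge2$ and let $M\in[k^a,2k^a]$ be prime. Draw the entries of a secret $s\in\mathbb Z^k$, and a fresh error $e$ for each sample, by rounding $N(0,k)$ variables. The assumption states that no polynomial-time algorithm distinguishes samples $(u,\langle u,s\rangle+e\bmod M)$, with $u$ uniform in $\mathbb Z_M^k$, from uniform samples with constant advantage. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009).

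**Theorem 4.1.**

*(i) Assume LWE, fix $a>0$, and let $d^{-a}\le\epsilon\le1/100$. There is an explicit product distribution that satisfies Assumptions 1, 2 and 3(b) with absolute constants and has the following properties. Its first $d-1$ coordinates are uniform on an interval, and its last is uniform on a union of $\mathrm{poly}(d)$ intervals. No polynomial-time algorithm, given an $\epsilon$-corrupted sample from an unknown affine image of it, outputs with probability $0.9$ a hypothesis satisfying*

$$\int\min(\hat p,p_X)\ge10\epsilon.$$

*In particular, none outputs an efficiently evaluable density within total variation distance $1-10\epsilon$ of $p_X$.*

*(ii) There are constants $\epsilon_0,C>0$, depending only on $L,m,\gamma$, for which the following holds under Assumptions 1–3. Given $\epsilon\in(0,\epsilon_0]$ and an $\epsilon$-corrupted sample of size at least $(d/\epsilon)^C$, the estimator of Section 3 runs in polynomial time and, with probability $0.9$, outputs a hypothesis with*

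$$\|\hat p-p_X\|_1\le C\epsilon\log^4(1/\epsilon).$$

*The normalized density $\hat p/\int\hat p$ satisfies the same bound and can be sampled in expected polynomial time.*

The obstacle in part (i) is computational, and it is created by the corruption. The family involved has polynomial VC dimension, so minimum distance estimation attains error $O(\epsilon)$ from polynomially many samples (Yatracos, 1985). With clean data, Step 1 can be run to any inverse polynomial accuracy, after which Lemma A.2(a) and marginal histograms give an efficient learner. Part (i) also shows that Assumption 3(a) cannot be deleted from part (ii).

Several tools in the proof come from earlier work. Reweighting under a spectral constraint is due to Diakonikolas et al. (2016). Comparing empirical with predicted second moments over a relaxed class of bounded tests, as in (5), appears in learning from batches (Chen, Li and Moitra, 2020; see also Jain and Orlitsky, 2020). Estimated scores are classical in adaptive estimation (Bickel, 1982; Chen and Bickel, 2006). The choice of scale follows Lepski (1990), and the median is the one analyzed by Hsu and Sabato (2016). Encoding LWE in periodic densities follows Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022).

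## 5. Examples

We check Assumption 3 for three families. Sources from different families may occur in one model.

### 5.1 Log-concave sources

By Prékopa's theorem, $a(t)=-\log\int\sqrt{p(x)p(x-t)}\,dx$ is convex. It is even, it vanishes at zero, and $\psi=2(1-e^{-a})$.

A log-concave density of variance one is unimodal and bounded by one, so $\psi(t)\le2t$. For $t\le1/2$ this gives $a(t)\le\psi(t)\le2a(t)$, and hence $\psi(ut)\le2u\psi(t)$. By (3), $\psi(ut)\le8u\psi(t)$ for all $t\le1$.

Log-concavity also gives

$$p(x+t)-2p(x)+p(x-t)\le\big(\sqrt{p(x+t)}-\sqrt{p(x-t)}\big)^2.$$

The left side integrates to zero, so its $L^1$ norm is at most $2\psi(2t)\le8\psi(t)$. Thus Assumption 3 holds with $\gamma=1$ and $L=8$. Assumption 1 also holds with an absolute constant.

### 5.2 Smooth multimodal sources

Suppose that $p$ has finite Fisher information $\mathcal I$ and that $p'$ has finite total variation $v$. Then $ct^2\le\psi(t)\le\mathcal It^2/4$ for $t\le1$, and the second difference has norm at most $vt^2$. This covers any bounded signal, including a discrete one, plus Gaussian noise of fixed variance.

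### 5.3 Sources with jumps

Suppose that $p$ has finite total variation $v$ and at least one jump. Then $c_pt\le\psi(t)\le vt$ for $t\le1$ and some $c_p>0$. The second difference has norm at most $2vt$. This covers every fixed histogram and the uniform law on every fixed finite union of intervals.

## 6. Conclusion

Under LWE, dimension-free robust learning in total variation does not extend from the cube to all product distributions. It does extend to unknown sources satisfying Assumptions 1–3, with error optimal up to a power of $\log(1/\epsilon)$.

The final hypothesis is improper, since it is an independent component model multiplied by a correction. The proper estimate from Step 3 has squared Hellinger error $O(\epsilon)$. We do not determine whether a proper estimator can match part (ii), or what the best power of the logarithm is.

## Appendix

### A.1 Proof of Theorem 4.1(i)

Put $k=d-1$ and $N=\lceil8k^2/\epsilon\rceil$. Choose a polynomial LWE modulus $M\ge16k^2/\epsilon^3$, and let $\beta=\lfloor\epsilon^2M\rfloor/M\in[\epsilon^2/2,\epsilon^2]$.

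We describe the sources before standardization. Let $S_1,\dots,S_k$ be uniform on $[0,1]$, and let

$$S_d=(j+\beta U)/N,$$

with $j$ uniform on $\{0,\dots,N-1\}$ and $U$ uniform on $[0,1]$.

The variable $S_d$ is within $1/N$ of the uniform variable $(j+U)/N$. Therefore Assumptions 1 and 2 hold with $m=4$ and an absolute $L$. A density that is uniform on a set has $H^2(p,p(\cdot-t))=\|p-p(\cdot-t)\|_1$, which gives Assumption 3(b).

For a secret $s$, let $P_s$ be the law of $(z,\,S_d+\langle s,z\rangle/N)$, where $z=(S_1,\dots,S_k)$. It is uniform on a set of volume $\beta$.

Map a challenge sample $(u,b)\in\{0,\dots,M-1\}^{k+1}$ to

$$z=\frac{u+U'}M,\qquad x=\frac{j+b/M+\beta U}N\bmod1,$$

using fresh $j,U$ and a fresh $U'$ uniform on $[0,1]^k$. If the challenge is uniform, then $(z,x)$ is exactly uniform on the cube, because $\beta M$ is an integer.

Suppose instead that the challenge is an LWE sample. Except with probability $e^{-\Omega(k)}$, we have $\|s\|_1\le k^2$ and $|e|\le k$. Modulo one,

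$$b/M=\langle s,z\rangle+\nu,\qquad\nu=\frac{e-\langle s,U'\rangle}M,\qquad|\nu|\le\frac{2k^2}M.$$

The integer part is absorbed by $j$, which is uniform modulo $N$. Given $(z,e)$, deleting $\nu$ changes the law by at most $|\nu|/\beta\le\epsilon/4$ in total variation. After that, reduction modulo one matters only if $j<k^2$ or $j\ge N-k^2$, which has probability at most $\epsilon/4$.

So $(z,x)$ is within $\epsilon/2+e^{-\Omega(k)}$ of $P_s$. By coupling, a transformed sample of size at least $d/\epsilon$ is an $\epsilon$-corrupted sample from $P_s$ with probability $1-o(1)$.

Run the supposed learner on transformed samples and put $B=\{\hat p>1/\epsilon\}\cap[0,1]^d$. With $O(\epsilon^{-2})$ fresh points, estimate to within $\epsilon$ both the volume of $B$ and its probability under transformed samples. For a uniform challenge these two numbers are equal.

For an LWE challenge on which the learner succeeds, the volume is at most $2\epsilon$. On the other hand,

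$$P_s(\hat p>1/\epsilon)\ge\int\min(\hat p,p_X)-\beta/\epsilon\ge9\epsilon,$$

so the probability of $B$ is at least $8\epsilon$. Testing whether the estimates differ by more than $3\epsilon$ therefore breaks LWE. ∎

### A.2 Smoothing and shears

The rest of the Appendix proves part (ii), and $\epsilon_0$ is taken sufficiently small throughout.

Assumption 3(a) gives $\psi_i(t)\le Ct^\gamma$, so $\sum_i\psi_i(\sigma_{\min})\le C\epsilon$. Assumption 3(b) extends to all $t>0$ with a larger constant. Call $aS_i+a'$ an *adjusted source* if $a\in[1/2,2]$ and $|a'|\le1$. By (3), its modulus is comparable to $\psi_i$. It satisfies Assumptions 1 and 3 with larger constants.

The kernel $\varphi$ is even, has exponential tails, and satisfies $|\varphi'|,|\varphi''|\le\varphi$.

**Lemma A.1.** *For any density $p$, put $\tilde p=p*\varphi_\sigma$ and $s=-\sigma\tilde p'/\tilde p$. Then $|s|\le1$, $|\sigma s'|\le2$, and*

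$$H^2(p,\tilde p)+\int s^2\tilde p\le C\psi_p(\sigma).$$

*If $p$ is the density of an adjusted source, then also $\|p-\tilde p\|_1+\int|\sigma s'|\tilde p\le C\psi_p(\sigma)$.*

*Proof.* The pointwise bounds follow from those on $\varphi$ and the identity $\sigma s'=s^2-\sigma^2\tilde p''/\tilde p$. Convexity and (3) bound $H^2(p,\tilde p)$.

Put $J=\int s^2\tilde p$ and $H_x=H(p(\cdot-\sigma x),\tilde p)\le C(1+|x|)\sqrt{\psi_p(\sigma)}$. Since $\int s\tilde p=0$, inequality (2) yields

$$J=-\int\varphi'(x)\int s(y)p(y-\sigma x)\,dy\,dx\le\int\varphi(x)\big(2H_x\sqrt J+H_x^2\big)dx.$$

Thus $J\le C\psi_p(\sigma)$.

Let $D_x=p(\cdot+\sigma x)-2p+p(\cdot-\sigma x)$. Then $\tilde p-p=\frac12\int\varphi(x)D_x\,dx$ and $\sigma^2\tilde p''=\frac12\int\varphi''(x)D_x\,dx$. Assumption 3(b) and (3) bound both $L^1$ norms by $C\psi_p(\sigma)$. ∎

**Lemma A.2.** *Let $\xi$ be a vector of independent centered adjusted sources, with densities $p_i$ and moduli $\psi_i$. Let $D$ be a matrix with zero diagonal and rows satisfying $|D_i|\le\sigma_i\le1$. Put $\Psi=\sum_i\psi_i(\sigma_i)$, and let $P$ be the law of $(I+D)\xi$.*

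*(a) $H^2(P,\prod_ip_i)\le C\Psi$.*

*(b) Suppose that $\Psi\le c$ and all $\sigma_i>0$. Define $\tilde p_i,s_i$ as in Lemma A.1 at scale $\sigma_i$, and let $\tilde P=\prod_i\tilde p_i$. There is a matrix $G$ with $|G_i|\le2\sigma_i$ and $|G_{ii}|\le\sigma_i\nu_i$, where $\sum_i\nu_i^2\le C\Psi$, such that*

$$\ell_G(y)=\sum_i\sigma_i^{-1}s_i(y_i)(Gy)_i-\operatorname{tr}G$$

*satisfies $\|\ell_G\|_{\tilde P}^2\le C\Psi$ and $\|P-(1+\ell_G)\tilde P\|_1\le C\Psi$.*

*Proof.* Part (a) is trivial if $\Psi>c$, and zero values of $\sigma_i$ follow by continuity. We may therefore assume the hypotheses of (b). Then $\|D\|_F^2\le\sum_i\sigma_i^2\le C\Psi\le1/4$.

Let $G=\log(I+D)$. The power series gives $G=DG_1=D+DG_2D$ for matrices with $\|G_1\|\le2$ and $\|G_2\|\le1$. This proves the stated bounds, with $\nu_i$ the norm of the $i$th column of $D$.

Replacing the law of $\xi$ by $\tilde P$ costs $C\Psi$ in both $H^2$ and $L^1$, by Lemma A.1. Let $P_t$ be the image of $\tilde P$ under $e^{tG}$. With $x=e^{-tG}y$,

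$$\partial_tP_t(y)=P_t(y)\ell_G(x),\qquad\partial_t^2P_t(y)=P_t(y)\{\ell_G(x)^2-\langle\nabla\ell_G(x),Gx\rangle\}.$$

Under $P_t$, the vector $x$ has law $\tilde P$. Hence $H(P_1,\tilde P)\le\|\ell_G\|_{\tilde P}/2$. By Taylor's formula, it now suffices to bound $E\ell_G^2$ and $E|\langle\nabla\ell_G,Gx\rangle|$ by $C\Psi$ under $\tilde P$.

The diagonal terms $G_{ii}(s_ix_i/\sigma_i-1)$ of $\ell_G$ are independent and centered, with variances at most $C\nu_i^2$. Off-diagonal terms belonging to different unordered pairs are orthogonal. Their sum therefore has second moment at most $C\sum_iEs_i^2\le C\Psi$.

Next,

$$\langle\nabla\ell_G,Gx\rangle=\sum_i\sigma_i^{-1}s_i'\,(Gx)_i^2+\Big\langle\sum_i\sigma_i^{-1}s_iG_i,\ Gx\Big\rangle.$$

Split $(Gx)_i$ into $G_{ii}x_i$ and a part independent of $x_i$. Lemma A.1 then bounds the $L^1$ norm of the first sum by $C\sum_i(\nu_i^2+\psi_i(\sigma_i))$. The two vectors in the inner product each have second moment at most $C\Psi$, and Cauchy–Schwarz finishes the proof. ∎

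For a density $p$, let $\bar p$ be the histogram under which $[y]$ has the same law as under $p$. Convexity within each bin gives

$$H^2(p,\bar p)\le C\psi_p(\zeta)+C\int_{|y|>1/\zeta}p.\tag{7}$$

For $d$ adjusted sources, these errors sum to at most $C\epsilon$.

### A.3 Feasible weights

Every feature map we use has polynomially many real parameters and is computed with polynomially many arithmetic operations and comparisons. This includes the functions spanning $\mathcal V$.

A class of sets with $k$ real parameters, whose membership test takes $T$ such operations, has VC dimension $O(kT)$ (Goldberg and Jerrum, 1995). At most a $2\epsilon$ fraction of the triples is corrupted. By the VC inequality, with probability $0.99$,

$$|P_n(R(\Phi)>0)-\Pr(R(\Phi)>0)|\le3\epsilon\tag{8}$$

for all these feature maps, all parameter values and all polynomials $R$ of degree at most two. Here $\Pr$ refers to a clean triple. We work on this event, so the sample may be reused adaptively.

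**Lemma A.3.** *Let $3\epsilon\le\eta\le1/30$. Suppose that the clean law of $\Phi$ is within squared Hellinger distance $\eta$ of a law $P_0$ with mean $\mu_0$ and covariance at most $\Sigma_0$. Then some pair $(w^*,\Sigma_0)$ is $\eta$-feasible. Moreover, every $\eta$-feasible pair $(w,\Sigma)$ satisfies*

$$\langle v,E_w\Phi-\mu_0\rangle^2\le C\eta\,v^\top(\Sigma+\Sigma_0)v\quad\text{for all }v.$$

*Proof.* By (2) and (8), $P_n(B)\le2P_0(B)+3\eta$ for every quadratic threshold set $B$.

Let $M\succeq0$ satisfy $\langle M,\Sigma_0\rangle\le1$, and put $R=(\Phi-\mu_0)^\top M(\Phi-\mu_0)$. Then $P_n(R>1/\eta)\le5\eta$, and integrating the tail bound gives $E_{P_n}\min(R,1/\eta)\le5$. The uniform weights on $\{R\le1/\eta\}$ thus belong to $\mathcal W_\eta$ and have $E_wR\le6$.

By homogeneity and the minimax theorem, a single $w^*\in\mathcal W_\eta$ satisfies $E_{w^*}(\Phi-\mu_0)(\Phi-\mu_0)^\top\preceq6\Sigma_0$. Taking $w_{ab}=w_a^*w_b^*$ proves feasibility.

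Now let $(w,\Sigma)$ be feasible, let $v^\top(\Sigma+\Sigma_0)v\le1$, and put $F=\langle v,\Phi-\mu_0\rangle$. We have $P_n(|F|>4)\le1/4$. So for each $a$, the indices $b$ with $|F_b|\le4$ carry at least half of $\sum_bw_{ab}$. Since $F_a^2\le2(F_a-F_b)^2+2F_b^2$, it follows that $E_wF^2\le112$.

Clip $F$ at $\pm\eta^{-1/2}$. This changes its means under $w$ and $P_0$ by $O(\sqrt\eta)$. The clipped mean changes by $O(\sqrt\eta)$ in each of three passages: from $w$ to $P_n$ by the definition of $\mathcal W_\eta$, from $P_n$ to the clean law by (8), and from the clean law to $P_0$ by (2). ∎

### A.4 The initial estimate

**Proposition A.4.** *After permuting the sources, changing their signs and rotating the Gaussian ones, Step 1 gives*

$$V=(I+D^0)S+c^0,\qquad\|D^0\|_F+|c^0|\le C\sqrt\epsilon.$$

*Proof.* We use Theorem 1.2 of Kothari and Steurer (2017) with four moments. Suppose that $C(u^\top\Sigma u)^2-E\langle X-\mu,u\rangle^4$ is a sum of squares, where $\Sigma=\operatorname{Cov}X$. Their polynomial-time algorithm then returns, with high probability, a matrix between $(1-O(\sqrt\epsilon))\Sigma$ and $(1+O(\sqrt\epsilon))\Sigma$.

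The condition holds because $E\langle S,u\rangle^4=3|u|^4+\sum_i\kappa_{4i}u_i^4$. After whitening, we may assume that $\|A\|,\|A^{-1}\|\le2$.

*Cumulants.* We estimate the cumulant tensors $K_1,\dots,K_m$ of $X$ in order, each to Frobenius error $C\sqrt\epsilon$. Given the earlier estimates, use the features

$$\Phi_r(x)=\nabla_t^r\exp\Big(\langle t,x\rangle-\sum_{j<r}\langle\hat K_j,t^{\otimes j}\rangle/j!\Big)\Big|_{t=0}.$$

Let $W_l(X)=\nabla_t^l\big(e^{\langle t,X\rangle}/Ee^{\langle t,X\rangle}\big)|_{t=0}$. Leibniz's rule gives

$$\Phi_r(X)=\sum_{l=0}^r\binom rl\operatorname{Sym}\big(W_l(X)\otimes R_{r-l}\big).$$

Here $R_j$ is the $j$th derivative at zero of $Ee^{\langle t,X\rangle}\exp(-\sum_{i<r}\langle\hat K_i,t^{\otimes i}\rangle/i!)$. By induction, $\|R_j\|_F\le C$ for $j<r$, and $\|R_r-K_r\|_F\le C\sqrt\epsilon$.

For $l\ge1$, an entry of $W_l(S)$ is a product of centered polynomials, one for each distinct index. Entries with different index sets are orthogonal, and each index set occurs at most $l^l$ times. Hence $W_l(X)=A^{\otimes l}W_l(S)$ is centered with covariance at most $CI$.

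Thus $\Phi_r$ has mean $R_r$ and covariance at most $CI$. Lemma A.3, with $\Sigma=CI$ and $\eta=3\epsilon$, supplies $\hat K_r$.

*Decomposition.* By polar decomposition, $\hat K_2^{-1/2}A$ is within $C\sqrt\epsilon$ in Frobenius norm of an orthogonal matrix $U$, with columns $u_i$. Replacing one tensor factor at a time shows that $\hat T_r=(\hat K_2^{-1/2})^{\otimes r}\hat K_r$ is within $C\sqrt\epsilon$ of $T_r=\sum_i\kappa_{ri}u_i^{\otimes r}$.

View these tensors as $d^2\times d^{r-2}$ matrices, which have bounded operator norm. Apply $x\mapsto\min(Lx,1)$ to the eigenvalues of $\sum_{r=3}^m\hat T_r\hat T_r^\top$, and call the result $\hat\Pi$. By Assumption 2, the same operation on the $T_r$ gives the map

$$\Pi(N)=\sum_{i\in\mathcal N}(u_i^\top Nu_i)\,u_iu_i^\top,$$

where $\mathcal N$ indexes the non-Gaussian sources. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. So $\mathcal E=\hat\Pi-\Pi$ satisfies $\|\mathcal E\|_F\le C\sqrt\epsilon$.

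We now use random starts and power iteration, as in Anandkumar et al. (2014). Let $N$ have independent standard normal entries, and put $\tau=3\sqrt{\log(2d)}$. The variables $g_j=u_j^\top Nu_j$ are independent standard normals. For fixed $i\in\mathcal N$, with probability at least $d^{-C}$,

$$g_i\in[2\tau,3\tau],\qquad\max_{j\ne i}|g_j|\le\tau,\qquad\|\mathcal E(N-g_iu_iu_i^\top)\|_F\le C\sqrt\epsilon.$$

Indeed, the last two events are independent of $g_i$ and have joint probability at least $1/2$. On this event, the top eigenvector $v$ of $\hat\Pi(N)$ is within $C\sqrt\epsilon$ of $\pm u_i$.

Make polynomially many trials, so that every $i\in\mathcal N$ is found with probability $0.99$. Retain the vectors with $\langle vv^\top,\hat\Pi(vv^\top)\rangle\ge0.999$. Each is within $0.05$ of some $\pm u_i$ with $i\in\mathcal N$. Keep one from each cluster.

Replace $v$ repeatedly by the top eigenvector $v^+$ of $\hat\Pi(vv^\top)$. The top eigenvector of $\Pi(vv^\top)$ is exactly $u_i$, with a constant spectral gap. Hence, up to signs,

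$$|v^+-u_i|\le C\|\mathcal E(u_iu_i^\top)\|_F+C\sqrt\epsilon\,|v-u_i|.$$

The matrices $u_iu_i^\top$ are orthonormal. After $O(\log(d/\epsilon))$ iterations we therefore have $\sum_{i\in\mathcal N}|\hat u_i-u_i|^2\le C\epsilon$.

Complete the $\hat u_i$ to a matrix $\hat U$ using an orthonormal basis $\hat U_\perp$ of their orthogonal complement. Since $\|U_{\mathcal N}^\top\hat U_\perp\|_F\le C\sqrt\epsilon$, polar decomposition places $\hat U_\perp$ within $C\sqrt\epsilon$ of an orthonormal basis of the Gaussian subspace. Take $V=\hat U^\top\hat K_2^{-1/2}(X-\hat K_1)$. ∎

### A.5 Analysis of the regression routine

Consider the ideal model

$$Y_i=\xi_i+N_i,\qquad N_i=\langle b_i,T\rangle\quad(i\in I),\qquad Z=T+\Gamma.\tag{9}$$

Here the $\xi_i$ are adjusted sources, $T$ is a vector of sources, $\Gamma$ is standard normal, and all are independent.

In this subsection $p_i$ and $\psi_i$ refer to $\xi_i$, and $\pi_i$ is the density of $Y_i$. Put $\delta_i=|b_i|$ and $\Psi=\sum_i\psi_i(\delta_i)$. We take $\Psi$ small enough that $\Psi\le1$ and every $\delta_i\le1$. Ratios $N_i/\delta_i$ are read as zero when $\delta_i=0$.

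We use Bernstein's moment bound. For independent centered variables $z_j$ with $Ee^{|z_j|/C}\le C$, and Euclidean vectors $x_j$,

$$\Big\|\sum_jz_jx_j\Big\|_{L^k}\le Ck\Big(\sum_j|x_j|^2\Big)^{1/2},\qquad k\ge2.\tag{10}$$

The vector case follows from the scalar case by projecting onto an independent Gaussian vector and using Minkowski's inequality.

**Lemma A.5.** *Let $\lambda\ge16$, $K=C\log^4\lambda$ and $\eta_1=C\lambda^{-\gamma/4}\Psi$. In model (9) there is a vector $\Phi^\circ$ with $\Pr(\Phi^\circ\ne\Phi)\le\eta_1$ such that $F_v^\circ=\langle v,\Phi^\circ\rangle$ satisfies*

$$\operatorname{Var}F_v^\circ\le K\|v\|_\pi^2.$$

*If all $v_{i1}$ vanish, then also $|EF_v^\circ-EF_v|\le\sqrt{\eta_1}\,\|v\|_\pi$.*

*Proof.* Put $\Lambda_i(y)=p_i(y-N_i)/\pi_i(y)$ and $H_i=H(p_i(\cdot-N_i),\pi_i)$. By convexity and (3),

$$H_i^2\le C\psi_i(\delta_i)(1+N_i^2/\delta_i^2).\tag{11}$$

We first show that

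$$\Pr(\Lambda_i(Y_i)>\lambda)\le C\lambda^{-\gamma/4}\psi_i(\delta_i).\tag{12}$$

This is trivial if $\delta_i=0$. Otherwise we use the fact that any two densities satisfy $\int_{p>4q}p\le4H^2(p,q)$.

Divide the line into cells of length $\lambda^{-1/4}\delta_i$. Call a cell heavy if it contains $N_i$ with probability at least $4/\lambda$. Suppose that $N_i$ lies in a heavy cell, and let $q$ be the density of $Y_i$ given that cell. Then $\pi_i\ge4q/\lambda$, so $\Lambda_i(y)>\lambda$ implies $p_i(y-N_i)>4q(y)$. Given $N_i$, this has probability at most $4\psi_i(\lambda^{-1/4}\delta_i)$, and Assumption 3(a) applies.

The other cells have total probability at most $C\lambda^{-1/2}$. To see this, count the cells meeting $[-\lambda^{1/4}\delta_i,\lambda^{1/4}\delta_i]$ and use Chebyshev's inequality outside that interval. On these cells the conditional probability is at most $4H_i^2$. Cauchy–Schwarz and (11) complete the proof of (12).

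Let $\bar v_i=v_i-\int v_i\pi_i$, $\bar Z=(1,Z)$ and $\chi_i=1\{\Lambda_i(Y_i)\le\lambda\}$. Define $\chi_i'$ likewise for the independent copy $Y'$. Set

$$F_v^\circ=\sum_i\int v_{i0}\pi_i+\sum_iU_i-\Big\langle\sum_i\chi_i'\bar v_{i1}(Y_i'),Z\Big\rangle,\qquad U_i=\chi_i\langle\bar v_i(Y_i),\bar Z\rangle.$$

This is linear in $v$ and equals $F_v$ when all the indicators equal one. The probability claim follows from (12). The claim about means follows from (12) and Cauchy–Schwarz.

Given $(T,\Gamma)$, the $U_i$ are independent. Put $\Lambda_i^\circ=\Lambda_i1\{\Lambda_i\le\lambda\}$ and

$$R_i=\int\langle\bar v_i,\bar Z\rangle^2(\Lambda_i^\circ+1)\pi_i.$$

The conditional second moment of $U_i$ is at most $R_i$. Its conditional mean is $\int\langle\bar v_i,\bar Z\rangle(\Lambda_i^\circ-1)\pi_i$. Since $|\sqrt{\Lambda_i^\circ}-1|\le|\sqrt{\Lambda_i}-1|$, this mean is at most $H_i\sqrt{2R_i}$ in absolute value. Therefore

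$$E\Big(\sum_iU_i\Big)^2\le E\Big[\Big(1+2\sum_jH_j^2\Big)\sum_iR_i\Big].$$

By (10) and (11), the variable $W=(1+2\sum_jH_j^2)\langle u,\bar Z\rangle^2$ has $\|W\|_{L^k}\le Ck^4|u|^2$ for every fixed $u$. For fixed $y$, we have $E\Lambda_i^\circ(y)\le1$ and $\Lambda_i^\circ(y)\le\lambda$. Hölder's inequality gives

$$E[W\Lambda_i^\circ(y)]\le Ck^4\lambda^{1/k}|u|^2.$$

Take $k=\log\lambda$ and $u=\bar v_i(y)$, and integrate against $\pi_i$. This yields $E(\sum_iU_i)^2\le C\log^4\lambda\,\|v\|_\pi^2$.

In the last term of $F_v^\circ$, the vector $Z$ is independent of the primed variables and $EZZ^\top=2I$. Apply the scalar case of the bound just proved to each coordinate of $\sum_i\chi_i'\bar v_{i1}(Y_i')$, and sum. ∎

**Proposition A.6.** *For every $\theta>0$ there are tuning constants, and constants $c_\theta,C_\theta$, with the following property. Suppose that the clean law of the input $(Y,Z)$ is within squared Hellinger distance $\eta_0\ge\epsilon$ of model (9), and that $\Psi+\eta_0\le c_\theta$. Then the routine returns*

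$$\sum_i\psi_i(|\hat b_i-b_i|)\le\theta\Psi+C_\theta\eta_0,\qquad\sum_iH^2(q_i,p_i)\le C_\theta(\Psi+\eta_0).$$

*Proof.* Expectations without a subscript refer to model (9). The constants $C$ do not depend on $\alpha$ or $\lambda$, which are chosen at the end.

*Marginals.* Let $\eta$ be $C(\eta_0+\lambda^{-\gamma/4}\Psi)$, rounded up to the search grid. Lemma A.3 applies with $P_0$ the law of $\Phi^\circ$ and $\Sigma_0=K\|\cdot\|_\pi^2$.

For $v$ with all $v_{i1}=0$, Lemmas A.3 and A.5 give $|E_{w^*}F_v-EF_v|\le C\sqrt{K\eta}\,\|v\|_\pi$. By duality, this is the second constraint in (4) for $q_i=\bar\pi_i$. The third holds for large $C_1$, because the $Y_i$ have uniformly exponential tails.

Thus (4) is feasible at $\eta$. Its feasible sets increase with $\eta$, so the returned pair $(w,q)$ also satisfies (4) at this value. Consequently,

$$|E_wF_v-EF_v^\circ|\le C\sqrt{K\eta}\,(\|v\|_\pi+\|v\|_q)\quad\text{for all }v.\tag{13}$$

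Take $v_{i0}=(q_i-\bar\pi_i)/(q_i+\bar\pi_i)$ and $v_{i1}=0$. Combining (13), Lemma A.5 and the second constraint in (4) gives

$$\sum_i\int\frac{(q_i-\bar\pi_i)^2}{q_i+\bar\pi_i}\le CK\eta.$$

The left side dominates $\sum_iH^2(q_i,\bar\pi_i)$. By (3) and (7), the distances $h_i=H(q_i,p_i)$ satisfy

$$\sum_ih_i^2\le C(\Psi+K\eta).\tag{14}$$

*Bias.* Fix $i$ and omit it from the notation. Call a scale *valid* if $\psi(\sigma)\ge2(h^2+\psi(\delta))$. At a valid scale, $\delta\le\sigma$ and $H(p,\tilde q)\le C\sqrt{\psi(\sigma)}$.

Since $\sqrt{\psi_q}\le\sqrt\psi+2h$, Lemma A.1 gives $J\le C\psi(\sigma)$. For the reverse inequality, note that $H(\tilde q,\tilde q(\cdot-t))\le|t|\sqrt J/(2\sigma)$. Hence

$$\sqrt{\psi(u\sigma)}\le u\sqrt J/2+C\sqrt{\psi(\sigma)}.$$

For a large constant $u$ and $\sigma\le\sigma_0:=1/u$, Assumption 3(a) makes the left side at least twice the last term. Thus $J\asymp\psi(\sigma)$.

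The functions $g$ and $\sigma g'$ are bounded by one. By Jensen's inequality, their squared norms in $L^2(q)$ are at most $J$. Integration by parts gives $\int\sigma g'q=J$. Put $f(t)=Eg(\xi+t)$. Then (2) yields

$$|\sigma f'(0)-J|\le Ch\sqrt{\psi(\sigma)},\qquad Eg(\xi+t)^2\le C\psi(\sigma)(1+|t|/\sigma)^2.\tag{15}$$

Comparing $p(\cdot-t)$ with $\tilde q$ in (2) gives $|Es(\xi+t)|\le C\psi(\sigma)(1+|t|/\sigma)^2$. Convolving with $\varphi_\sigma''$, we obtain

$$|f''(t)|\le C\sigma^{-2}\psi(\sigma)(1+|t|/\sigma)^2.$$

Let $M_\sigma=E[\{g(Y)-g(Y')\}Z]=E[f(N)T]$. The vector $T$ is centered and isotropic, so Taylor's formula gives $|M_\sigma-f'(0)b|\le C\psi(\sigma)\delta^2/\sigma^2$. Also, $\delta/\sigma\le2\sqrt{\psi(\delta)/\psi(\sigma)}$ by (3). Therefore

$$\Big|\frac\sigma JM_\sigma-b\Big|\le C\delta\sqrt{\frac{h^2+\psi(\delta)}{\psi(\sigma)}}.\tag{16}$$

*Estimation error.* Let $e_i$ be the maximum, over valid scales, of

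$$\psi_i(\sigma)^{-1/2}\,\big|E_w[\{g([Y_i])-g([Y_i'])\}Z]-M_\sigma\big|,$$

with $e_i=0$ if no scale is valid. We claim that

$$\sum_ie_i^2\le CK\eta.\tag{17}$$

Assume $e\ne0$. For each $i$ with $e_i>0$, choose a maximizing scale $\sigma_i$, its function $g_i$, and the unit vector $u_i$ in the direction of the error. With $t_i=e_i/|e|$, put

$$F=\sum_i\frac{t_i}{\sqrt{\psi_i(\sigma_i)}}\{g_i(Y_i)-g_i(Y_i')\}\langle u_i,Z\rangle.$$

Let $F_v$ be the same expression with $g_i([\cdot])$ in place of $g_i$. Then $|e|=E_wF_v-EF$. Rounding gives $\|F-F_v\|_2\le Cd\zeta/\sigma_{\min}^2\le\epsilon$. The bounds on $g_i$ above give $\|v\|_\pi+\|v\|_q\le C$.

Given $(T,T',\Gamma)$, the summands of $F$ are independent. Put $\Xi_i=1+(|N_i|+|N_i'|)/\delta_i$. By (15) and (1), the conditional second moment and the absolute conditional mean of the $i$th summand are at most

$$Ct_i^2\,\Xi_i^2\langle u_i,Z\rangle^2\qquad\text{and}\qquad Ct_i\sqrt{\psi_i(\delta_i)}\,\Xi_i^2\,|\langle u_i,Z\rangle|,$$

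respectively. Hence $\|F\|_2\le C+C\sqrt\Psi\le C$.

Apply (1) to the laws of $F_v$ and $F_v^\circ$, with the function $x\mapsto x-EF_v$. Their mean difference $\Delta$ satisfies $|\Delta|\le C\sqrt\eta\,(\sqrt K+|\Delta|)$, so $|\Delta|\le C\sqrt{K\eta}$. Together with (13), this proves (17).

*Choice of scale.* Again omit $i$, and put $r=h^2+\psi(\delta)+\alpha^{-2}e^2$. Let $\sigma_*$ be the smallest scale with $\psi(\sigma_*)\ge\alpha^{-\gamma/2}r$. For small $\alpha$, every scale $\sigma\ge\sigma_*$ is valid, and (16) gives

$$|\hat b(\sigma)-b|\le\beta(\delta+\alpha\sigma),\qquad\beta=C\alpha^{\gamma/4}\le1/5.\tag{18}$$

If $c_\theta$ is small enough, then $\sigma_*$ exists and $\delta\le\alpha\sigma_0/2$. The test then passes at $\sigma_0$, so $\hat\sigma$ exists.

Suppose that $\hat\sigma\le\sigma_*$. The test passes at $\sigma_*$, so (18) gives $\delta\le2\alpha\sigma_*$. Hence $|\hat b-b|\le3\alpha\sigma_*$. By minimality and (3), $\psi(\sigma_*)\le4\alpha^{-\gamma/2}r+C\epsilon/d$.

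Suppose instead that $\hat\sigma>\sigma_*$. The test fails at $\hat\sigma/2\ge\sigma_*$, so (18) gives $\alpha\hat\sigma\le4\delta$. Hence $|\hat b-b|\le5\beta\delta$.

In either case, Assumption 3(a) gives $\psi(|\hat b-b|)\le C\alpha^{\gamma^2/4}r+C\epsilon/d$. Summing, and using (14) and (17),

$$\sum_i\psi_i(|\hat b_i-b_i|)\le C\alpha^{\gamma^2/4}\Big\{\Psi+\alpha^{-2}\log^4\lambda\,\big(\eta_0+\lambda^{-\gamma/4}\Psi\big)\Big\}+C\epsilon.$$

Choose $\alpha$ small, then $\lambda$ large, and finally $c_\theta$ small. ∎

### A.6 Iteration over blocks

**Proposition A.7.** *After Steps 2 and 3,*

$$Y=E\xi+(I+D)(\xi-E\xi),$$

*where $\xi$ is a vector of independent adjusted sources with densities $p_i$, the matrix $D$ has zero diagonal, and*

$$\sum_i\psi_i(|D_i|)+\sum_iH^2(q_i,p_i)\le C\epsilon.$$

*Proof.* Let $\omega_i^*$ be the $i$th row of $(I+D^0)^{-1}$, divided by its $i$th entry. It belongs to the convex set $\mathcal B_i$ of vectors that have $i$th entry one and lie within $C\sqrt\epsilon$ of the $i$th coordinate vector.

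We keep $\omega_i\in\mathcal B_i$ and track

$$\Psi=\sum_i\psi_i(|\Delta_i|),\qquad\Delta_i=\omega_i-\omega_i^*.$$

Note that $\Delta_{ii}=0$. The algorithm maintains an upper bound $\bar\Psi\ge\Psi$, initially $2d$.

Put $\tilde\Delta_i=(I+D^0)^\top\Delta_i$. Then $|\tilde\Delta_i-\Delta_i|\le C\sqrt\epsilon\,|\Delta_i|$, and

$$Y_i=\xi_i+\sum_{j\ne i}\tilde\Delta_{ij}S_j\tag{19}$$

for an adjusted version $\xi_i$ of $S_i$.

*One block.* For $I\subset\{1,\dots,d\}$, put

$$\Psi_I=\sum_{i\in I}\psi_i(|\Delta_i|),\qquad\tau_i^I=|\Delta_{i,I}|+\sqrt\epsilon\,|\Delta_i|.$$

Compare $(Y_I,V_{I^c}+\Gamma_{I^c})$ with model (9), taking $T=S_{I^c}$ and $b_i=\tilde\Delta_{i,I^c}$. Given $S$, replacing $V_{I^c}$ by $T$ shifts a standard Gaussian vector. This costs at most $E|D^0S+c^0|^2/4\le C\epsilon$ in squared Hellinger distance. Lemma A.2(a) then removes the terms of (19) with $j\in I$. So we may take

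$$\eta_0=C\epsilon+C\sum_{i\in I}\psi_i(\tau_i^I).$$

Call $I$ *light* if $\Psi_I\le c_\theta'$, where $c_\theta'$ is small enough for Proposition A.6 to apply. Extend $\hat b_i$ by zeros on $I$. The candidate $\omega_i-\hat b_i$ is at distance $r_i^I\le|\hat b_i-b_i|+C\tau_i^I$ from $\omega_i^*$. For light blocks,

$$\sum_{i\in I}\psi_i(r_i^I)\le C\theta\Psi_I+C_\theta\epsilon+C_\theta\sum_{i\in I}\psi_i(\tau_i^I).\tag{20}$$

*Combining blocks.* Let $\rho$ be the largest power of two not exceeding $\min\{\rho_0,c_\theta'/(16\bar\Psi)\}$. Use a family of blocks in which the membership events are pairwise independent, each with probability $\rho$. Affine hashing over a binary field gives such a family of size $\mathrm{poly}(d)$. Expectations below are over a uniformly chosen block.

We have $E[\Psi_I\mid i\in I]\le C\epsilon^{\gamma/2}+\rho\Psi\le c_\theta'/8$. So at least $7/8$ of the blocks containing $i$ are light. Also, $E[|\Delta_{i,I}|^2\mid i\in I]=\rho|\Delta_i|^2$. By (3) and Assumption 3(a),

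$$E[\psi_i(\tau_i^I)\mid i\in I]\le C(\rho+\epsilon)^{\gamma/2}\psi_i(|\Delta_i|).$$

Let $R_i=E[\psi_i(r_i^I)1\{I\text{ light}\}\mid i\in I]$. Averaging (20) and dividing by $\rho$ gives

$$\sum_iR_i\le\{C\theta+C_\theta(\rho+\epsilon)^{\gamma/2}\}\Psi+C_\theta\epsilon/\rho.$$

By Markov's inequality, more than half of the candidates for row $i$ satisfy $\psi_i(r_i^I)\le4R_i$. Let $r$ be the largest error among these. Select the candidate at the center of the smallest ball containing more than half of all candidates. This ball has radius at most $2r$ and contains a good candidate, so the selected one has error at most $3r$.

Project the selected candidate onto $\mathcal B_i$, which cannot increase its error. The new potential is at most $C\sum_iR_i$.

Choose $\theta$, then $\rho_0$, then $\epsilon_0$ small. Since $1/\rho\le C(1+\bar\Psi)$, the new potential is at most $\bar\Psi/2+C\epsilon$, which becomes the next $\bar\Psi$. After $O(\log(d/\epsilon))$ rounds, $\Psi\le C\epsilon$.

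Equation (19) now gives the stated representation, with $|D_i|\le C|\Delta_i|$. By Lemma A.2(a), the law of $Y$ is within squared Hellinger distance $C\epsilon$ of $\prod_ip_i$. Proposition A.6, with no covariates and all $b_i=0$, bounds the histogram errors. ∎

### A.7 The density ratio and proof of Theorem 4.1(ii)

Let $P$ be the law of the final vector $Y$. By (4), the $q_i$ have uniformly exponential tails. By (1) and Proposition A.7, their variances are bounded below. Hence (10) applies to the variables $z_j$ under $Q$.

**Lemma A.8.** *There is $\ell^*\in\mathcal V$ with*

$$E_Q\ell^*=0,\qquad\|\ell^*\|_Q\le C\sqrt\epsilon,\qquad\|P-(1+\ell^*)Q\|_1\le C\epsilon.$$

*Proof.* Translate the coordinates and the bins so that $E\xi=0$. Apply Lemma A.2(b) with $\sigma_i=\max(|D_i|,\sigma_{\min})$. It gives $\|P-\tilde P-\ell_G\tilde P\|_1\le C\epsilon$. We approximate $\ell_G\tilde P$ and $\tilde P$ in turn.

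Put $\tau_i^2=\psi_i(\sigma_i)+H^2(q_i,\tilde p_i)$, so that $\sum_i\tau_i^2\le C\epsilon$. By (1), (2) and Lemma A.1,

$$\|s_i\|_Q\le C\tau_i,\qquad|E_Qs_i|\le C\tau_i^2,\qquad|E_Qy_i|\le C\tau_i.$$

In the off-diagonal part of $\ell_G$, separate each $s_i$ and $y_j$ into its mean and its centered part under $Q$. The rows $G_i/\sigma_i$ have norm at most two. By orthogonality, the terms containing a centered $s_i$ have total $L^2(Q)$ norm at most $C\sqrt\epsilon$. By the triangle inequality, the remaining terms have norm at most $C\sum_i\tau_i^2$.

The diagonal terms of $\ell_G$ are independent. Their second moments under $Q$ are at most $C\nu_i^2$, and by (1) their means are at most $C\nu_i\tau_i$ in absolute value. Altogether $\|\ell_G\|_Q\le C\sqrt\epsilon$. Another use of (1) gives

$$\|\ell_G\tilde P-\ell_GQ\|_1\le C\epsilon.$$

Rounding the arguments of $\ell_G$ gives a member of $\mathcal V$, at $L^2(Q)$ distance at most $Cd^2\zeta/\sigma_{\min}\le\epsilon$.

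Next replace each $\tilde p_i$ by its histogram $\bar p_i$. The total $L^1$ cost is at most $Cd\zeta/\sigma_{\min}\le\epsilon$. Write $\sqrt{\bar p_i}=a_i\sqrt{q_i}+r_i$ with $r_i\perp\sqrt{q_i}$ in $L^2(\mathbb R)$. Then $\varrho=\sum_i\|r_i\|_2^2\le C\epsilon$.

Let $\bar P=\prod_i\bar p_i$, and expand $\sqrt{\bar P}$ into orthogonal terms. Those with at least two factors $r_i$ have total squared norm at most $\varrho^2$. The other terms have coefficients in $[1-\varrho,1]$. Thus

$$\Big\|\sqrt{\bar P}-\sqrt Q-\sum_ir_i\prod_{j\ne i}\sqrt{q_j}\Big\|_2\le C\epsilon.$$

The identity $\bar P-Q=2\sqrt Q(\sqrt{\bar P}-\sqrt Q)+(\sqrt{\bar P}-\sqrt Q)^2$ now gives

$$\|\bar P-(1+\ell_0)Q\|_1\le C\epsilon,\qquad\ell_0=2\sum_i\frac{r_i}{\sqrt{q_i}}1\{q_i>0\}\in\mathcal V,$$

with $\|\ell_0\|_Q\le C\sqrt\epsilon$.

Add $\ell_0$ to the rounded $\ell_G$. The sum has mean $O(\epsilon)$ under $Q$, because $P$ has mass one. Subtracting that mean gives $\ell^*$. ∎

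**Lemma A.9.** *Every $F\in\mathcal K$ satisfies $\|F\|_{L^k(Q)}\le Ck^2$ for $k\ge2$. Every $\ell\in\mathcal V$ with $E_Q\ell=0$ satisfies*

$$E_Q|\ell|\le2\sup\{E_Q\ell F:F\in\mathcal K\text{ scalar}\}.$$

*Proof.* The constraints give $E_Q\exp(\sum_i|f_i|^2)\le e^2$. By symmetrization and the Khintchine inequality, any sum of centered vector functions of the separate $y_i$, with norms at most $|f_i(y_i)|$, has $L^k$ norm at most $Ck$. This bounds the first sum in $F$.

The other two sums together equal four times the average, over all subsets $I$, of

$$\sum_{j\notin I}z_jx_j,\qquad x_j=\sum_{i\in I}\{f_{ij}(y_i)+B_{ij}z_i\}.$$

The vector $(x_j)_{j\notin I}$ has $L^k$ norm at most $Ck$, by the preceding bound and (10). Applying (10) conditionally on $y_I$ gives the first claim.

For the second, let $u=\operatorname{sign}\ell$. Its orthogonal projection onto the centered functions in $\mathcal V$ has coefficients

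$$f_{i0}=E_Q[u\mid y_i]-E_Qu,\qquad f_{ij}=E_Q[uz_j\mid y_i]-E_Q[uz_j],\qquad B_{ij}=-\tfrac12E_Q[uz_iz_j].$$

The last term corrects the double counting of $z_iz_j$. On bins of probability zero, set $f_i=0$.

Bessel's inequality, conditionally on $y_i$, gives $|f_i|\le2$. Orthogonality of the components in the Hoeffding decomposition of $u$ gives $\sum_iE_Q|f_i|^2\le2$ and $\sum B_{ij}^2\le1$. So half of the projection belongs to $\mathcal K$. Its inner product with $\ell$ is $E_Q|\ell|/2$. ∎

*Proof of Theorem 4.1(ii).* By Lemma A.9, we can choose $t=C\log^2(1/\epsilon)\ge1$ so that

$$\big\||F|^21\{|F|>t\}\big\|_Q\le\epsilon\quad\text{for all }F\in\mathcal K.\tag{21}$$

Write $E_*f=E_Q(1+\ell^*)f$. By (8), (21) and Lemma A.8, $P_n(|F|>t)\le C\epsilon$. Choose the constant in $\mathcal W_{C\epsilon}$ so that this set contains the uniform weights on $\{|F|\le t\}$.

Let $f$ be either $\min(|F|^2,t^2)$ or a scalar $F$ clipped to an interval. Integrating (8) over levels and using Lemma A.8 gives

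$$|E_wf-E_*f|\le C\epsilon\|f\|_\infty\quad\text{for all }w\in\mathcal W_{C\epsilon}.\tag{22}$$

*Feasibility of (5).* For a fixed $F$, the uniform weights on $\{|F|\le t\}$ satisfy $E_w|F|^2\le E_*|F|^2+C_2\epsilon t^2$, by (21) and (22). The Gram matrices of members of $\mathcal K$ form a compact convex set. The minimax theorem therefore gives a single $w^*$ such that $(w^*,\ell^*)$ satisfies (5).

*Consequence of (5).* Let $(w,\ell)$ satisfy all the constraints except possibly (6), and put $\Delta=E_Q|\ell-\ell^*|$. For scalar $F\in\mathcal K$, (21) gives $E_Q(\ell-\ell^*)F^2\le\Delta t^2+2\epsilon$. Hence, by (5), (21) and (22),

$$E_w(F^2-t^2)_+=E_wF^2-E_w\min(F^2,t^2)\le\Delta t^2+C\epsilon t^2.$$

Clip $F$ at $\pm4t^2$. Since $(|F|-4t^2)_+\le(F^2-t^2)_+/(4t^2)$, clipping changes $E_wF$ by at most $\Delta/4+C\epsilon$. By (21), it changes $E_*F$ by at most $C\epsilon$. Applying (22) to the clipped function gives

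$$|E_wF-E_*F|\le\Delta/4+C\epsilon t^2.\tag{23}$$

*Conclusion.* Since $E_QF=0$, we have $E_*F=E_Q\ell^*F$. Applying (23) with $\Delta=0$ shows that $(w^*,\ell^*)$ also satisfies (6), for a suitable $C_3$. So the program is feasible.

For any solution, Lemma A.9, (6) and (23) give $\Delta\le\Delta/2+C\epsilon t^2$. Thus $\Delta\le C\epsilon\log^4(1/\epsilon)$.

Clipping $1+\ell$ to $[0,2]$ is a 1-Lipschitz operation. Applied to $1+\ell^*$, it costs at most $E_Q(\ell^*)^2\le C\epsilon$ in $L^1(Q)$. By Lemma A.8,

$$\big\|Q\min\{2,(1+\ell)_+\}-P\big\|_1\le C\epsilon\log^4(1/\epsilon).$$

The affine map from $X$ to $Y$ is invertible, so transforming back preserves this bound. Normalization changes it by at most a factor of two. Rejection sampling from $Q$ samples the normalized density with constant acceptance probability.

The only failure events are those of the initial whitening, the random starts and (8), and their total probability is below $0.1$. The procedure solves polynomially many problems, each of polynomial size. ∎
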